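# Linear complementarity problems with block H₊-matrices of bounded block size are solvable in quasi-polynomial time, in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Zhang and Zuo [J. Appl. Anal. Comput., 2020, 10, 1267–1281] studied block multisplitting methods for linear complementarity problems with block H-matrices, allowing an arbitrary norm on the blocks. We show that the classical block H-condition does not guarantee a solution, and we define block $H_+$-matrices through the principal submatrices of the diagonal blocks. We then construct a nested block relaxation method whose cost depends only polylogarithmically on the spectral gap of the comparison matrix when the partition is fixed. Our main result concerns rational data of encoding length $L$ and a given partition into $p$ blocks of size at most $b$. If the matrix is a block $H_+$-matrix for some choice of norms, the exact solution can be computed deterministically in $L^{O(b\log(p+1))}$ bit operations. This is quasi-polynomial for bounded or polylogarithmic $b$. Neither the norms nor the comparison matrix need be known.

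**Keywords** Linear complementarity problem, block $H_+$-matrix, nested block relaxation, vector-norm contraction, quasi-polynomial algorithm.

**MSC(2020)** 90C33, 65K15, 65F10, 68Q25.

## 1. Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1.1}$$

It has exactly one solution for every $q$ if and only if $A$ is a P-matrix, that is, all principal minors of $A$ are positive [4]. No polynomial algorithm is known for P-matrices. The general combinatorial bounds are exponential in $n$ [23], and interior point methods are polynomial in the handicap of $A$, which can be exponential in the input length [6, 13, 16].

The subclass of $H_+$-matrices is well understood. Modulus-based multisplitting methods converge on it [1], and parametric pivoting solves it in polynomial time [18]. Li et al. [15] and Zhang, Zhang and Zuo [24] extended the multisplitting methods to the block H-matrices of Feingold, Varga and Robert [10, 19], in which absolute values are replaced by norms of blocks. The aim in [24] is to enlarge the class of solvable problems and to gain speed by choosing relaxation parameters. This raises two questions. Which block condition is the right one for (1.1)? And can the resulting problems be solved quickly when the comparison matrix is nearly singular?

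For special norms, the second question can be answered with algorithms for contractions. Polynomial algorithms are known for the Euclidean norm [11], and since 2026 for $\ell_r$ with even $r$ [5] and with any fixed finite $r$ [25, 26]. For $\ell_\infty$, a quasi-polynomial algorithm [22] was followed by a polynomial one due to OpenAI, explained by Fearnley [8]. These algorithms are built on the particular norm. A general norm cannot simply be replaced by a polyhedral one: the approximation must be as fine as the spectral gap, and this can require exponentially many facets even in the plane. For arbitrary norms we know of no earlier subexponential bound, even with blocks of size two.

In this paper we answer the first question (Definition 2.1 and Proposition 2.5). For the second, we prove that a rational LCP with a block $H_+$-matrix, having $p$ given blocks of size at most $b$, is solvable exactly in $L^{O(b\log(p+1))}$ bit operations (Theorem 4.5). The norms may be arbitrary, may differ between blocks, and are not part of the input. The main step (Theorem 4.3) shows that any vector-norm contraction with $p$ components reduces to single-component problems nested only $\lceil\log_2(p+1)\rceil$ deep, however densely the components are coupled. We do not obtain a polynomial bound.

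Section 2 contains the definitions and lemmas. Section 3 describes the method, and Section 4 proves its convergence and complexity.

## 2. Notations and Lemmas

Partition the indices into $p$ blocks of sizes $n_1,\dots,n_p\le b$, and write $A=(A_{ij})$ and $x=(x_1,\dots,x_p)$ accordingly. Block $i$ carries a norm $\|\cdot\|_{(i)}$, matrices carry the induced norms, and $\|x\|_*=\max_i\|x_i\|_{(i)}$. We write $x[s\leftarrow v]$ for $x$ with block $s$ replaced by $v$, and $\rho(\cdot)$ for the spectral radius.

For a P-matrix $M$ and an index set $\alpha$, let $M^{[\alpha]}$ be the matrix of the same order as $M$ that has $(M_{\alpha\alpha})^{-1}$ in the positions $\alpha\times\alpha$ and zeros elsewhere.

**Definition 2.1.** Suppose that the diagonal blocks $A_{ii}$ are P-matrices. Put $J_{ii}=0$ and

$$J_{ij}=\max_\alpha\big\|A_{ii}^{[\alpha]}A_{ij}\big\|\qquad(i\ne j), \tag{2.1}$$

where $\alpha$ ranges over the subsets of block $i$. We call $A$ a *block $H_+$-matrix* if $\rho(J)<1$ for some choice of the norms.

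For $b=1$ this is the usual notion of an $H_+$-matrix. If $\alpha$ is restricted to be the whole block, $I-J$ is the type (II) comparison matrix of [24], whose block scalings can be absorbed into the norms. The other sets $\alpha$ cannot be omitted.

**Example 2.2.** Let

$$A_{11}=A_{22}=\begin{pmatrix}1&-3\\3&1\end{pmatrix},\qquad A_{12}=A_{21}=\begin{pmatrix}-2&0\\0&0\end{pmatrix},\qquad q=(-1,1,-1,1)^T.$$

The diagonal blocks are positive definite, and $\|A_{ii}^{-1}\|_2\|A_{ij}\|_2=2/\sqrt{10}<1$. So $A$ is a block H-matrix of both classical types. Write $z=(z^1,\dots,z^4)$. Rows 2 and 4 of $Az+q$ are positive for $z\ge0$, which forces $z^2=z^4=0$. Rows 1 and 3 then add up to $-z^1-z^3\ge2$. Hence (1.1) has no solution. A convergence result such as [24, Theorem 4.4] therefore needs more than the classical condition.

Let $X=\prod_a[l_a,u_a]$ be a nonempty box, whose sides may be unbounded or single points. The *box problem* for a map $w$ asks for $z\in X$ such that, for each coordinate $a$,

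$$w_a(z)\ge0\ \text{ if } z_a<u_a,\qquad w_a(z)\le0\ \text{ if } z_a>l_a.$$

For $X=R^n_+$ and $w(z)=Az+q$ this is (1.1).

**Lemma 2.3.** *Let $M$ be a P-matrix. The box problem for $z\mapsto Mz+y$ has a unique solution $S(y)$. For all $y,y'$ there is a convex combination $\bar M$ of the matrices $M^{[\alpha]}$ such that $S(y)-S(y')=-\bar M(y-y')$.*

**Proof.** Existence and uniqueness are standard [7, Section 3.5]. Choose a set $\alpha$ on which $Mz+y$ is to vanish, and put each other coordinate at one of its bounds. The vectors $y$ for which this choice gives the solution form a closed polyhedron, on which $S$ is affine with linear part $-M^{[\alpha]}$. Finitely many such polyhedra cover the space. Subdivide the segment from $y'$ to $y$ accordingly. ∎

For a box $X=X_1\times\dots\times X_p$, let $G_i(z)$ be the solution of the box problem on $X_i$ for

$$v\mapsto A_{ii}v+q_i+\sum_{j\ne i}A_{ij}z_j .$$

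Thus $G$ is the block Jacobi map, and its fixed points are the solutions of the box problem for $Az+q$.

**Lemma 2.4.** *The block Jacobi map satisfies*

$$\|G_i(z)-G_i(z')\|_{(i)}\le\sum_jJ_{ij}\|z_j-z'_j\|_{(j)}. \tag{2.2}$$

*If $A$ is a block $H_+$-matrix, then the norms can be rescaled so that all row sums of $J$ are less than one, and $A$ is a P-matrix.*

**Proof.** Lemma 2.3 and (2.1) give (2.2). If $\rho(J)<1$, then $u=(I-J)^{-1}(1,\dots,1)^T$ is positive and $Ju<u$. Dividing the $i$-th norm by $u_i$ replaces $J_{ij}$ by $J_{ij}u_j/u_i$. Then $G$ is a contraction in $\|\cdot\|_*$, so (1.1) has a unique solution for every $q$. ∎

Maps satisfying (2.2) with $\rho(J)<1$ are the vector-norm contractions, or P-contractions, of [17]. The next result shows that Definition 2.1 is sharp when only the norms of the off-diagonal blocks are prescribed.

**Proposition 2.5.** *Fix the norms, P-matrices $A_{ii}$, and numbers $c_{ij}\ge0$ with $c_{ii}=0$. Put $\nu_i=\max_\alpha\|A_{ii}^{[\alpha]}\|$ and $B=(\nu_ic_{ij})$. If $\rho(B)<1$, every matrix with these diagonal blocks and with $\|A_{ij}\|\le c_{ij}$ for $i\neq j$ is a block $H_+$-matrix. If $\rho(B)\ge1$, one of these matrices is not a P-matrix.*

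**Proof.** The first claim follows from $J\le B$. For the second, let $Bu=\rho u$ with $u\ge0$, $u\ne0$ and $\rho=\rho(B)$. Choose $\alpha_i$ and a unit vector $f_i$ such that $y_i=A_{ii}^{[\alpha_i]}f_i/\nu_i$ is a unit vector. Choose $g_i$ of dual norm one with $g_i^Ty_i=1$. Set

$$A_{ij}=-(c_{ij}/\rho)f_ig_j^T\quad(i\neq j),\qquad x_i=u_iy_i.$$

Then $x\ne0$ is supported on $\alpha=\bigcup_i\alpha_i$. On $\alpha_i$, the vector $Ax$ agrees with $\big(u_i/\nu_i-\sum_jc_{ij}u_j/\rho\big)f_i=0$. So $A_{\alpha\alpha}$ is singular. ∎

The norms in Definition 2.1 may be arbitrarily distorted. The next lemma bounds the distortion at a small cost in $J$. Rescalings of this kind are familiar from the theory of the joint spectral radius; see [2].

**Lemma 2.6.** *Suppose that $J_{ij}\le1$ for all $i,j$, and that all matrices $M=A_{ii}^{[\alpha]}A_{ij}$ with $i\ne j$ satisfy $\|M\|_2\le\gamma$. Let $0<\eta<1$ and $R=2n^2(\gamma+n)/\eta$. Then there are norms $\|\cdot\|'_{(i)}$ with*

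$$\|v\|_\infty\le\|v\|'_{(i)}\le n^2R^{2n}\|v\|_\infty$$

*for which (2.1) gives $J'_{ij}\le J_{ij}+\eta$.*

**Proof.** By John's theorem [12], each block has an orthonormal basis and a positive diagonal matrix $W_i$ such that, in this basis, $\nu_i(y)=\|W_i^{-1}y\|_{(i)}$ satisfies

$$\|y\|_2\le\nu_i(y)\le\sqrt n\|y\|_2 .$$

We work in these bases. The matrix $\tilde M=W_iMW_j^{-1}$ has norm at most $J_{ij}$ from $\nu_j$ to $\nu_i$, so its entries are at most $\sqrt n$ in modulus.

Sort the $n$ diagonal entries of all the $W_i$ increasingly. Cut the list wherever two consecutive entries have ratio greater than $R^2$, and number the resulting classes of coordinates increasingly. Define new weights as follows: the smallest is $1$, consecutive ratios inside a class are unchanged, and the ratio at each cut is $R$. The new weights lie in $[1,R^{2n}]$ and form matrices $W_i'$. Put $M'=W_i'MW_j'^{-1}$.

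Compare the entries of $M'$ and $\tilde M$.

- If the row and column have the same class, the two entries are equal.
- If the row has the lower class, both have modulus at most $\gamma/R$.
- If the row has the higher class, the entry of $M'$ has modulus at most $\sqrt n/R$.

Let $D$ be the part of $\tilde M$ with equal row and column classes, and $T$ the part whose row class is at least the column class. Then

$$\|M'-D\|_2,\ \|\tilde M-T\|_2\le n(\gamma+n)/R.$$

In each block, let $V_k$ be spanned by the coordinates of class at least $k$, and let $y^{(k)}$ be the class-$k$ part of $y$. Define the norm

$$\nu_i'(y)=\max_k\ \min_{u\in V_{k+1}}\nu_i\big(y^{(k)}+u\big).$$

It satisfies $\|y\|_2/\sqrt n\le\nu'_i(y)\le\sqrt n\|y\|_2$. For $u\in V_{k+1}$ we have $T(y^{(k)}+u)\in(Dy)^{(k)}+V_{k+1}$. So the $\nu'$-norm of $D$ is at most the $\nu$-norm of $T$. Hence the $\nu'$-norm of $M'$ is at most

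$$J_{ij}+\sqrt n\,\|\tilde M-T\|_2+n\|M'-D\|_2\le J_{ij}+\eta .$$

Take $\|v\|'_{(i)}=\sqrt n\,\nu_i'(W_i'v)$. Then $\|v\|_2\le\|v\|'_{(i)}\le nR^{2n}\|v\|_2$, which gives the stated bounds. ∎

Our last lemma finds a central state in any set of states of a Markov chain. Let $(\xi_t)$ be a Markov chain on $\{1,\dots,p,\dagger\}$ that is almost surely absorbed at $\dagger$. Fix a nonempty set $C\subseteq\{1,\dots,p\}$ and an integer $m\ge0$.

Let $e(t)$ be the first time $t'\ge t$ at which either $\xi_{t'}\notin C$ or $\xi_t,\dots,\xi_{t'}$ include $m+1$ different states. The function $e$ is nondecreasing. Put $t_0=0$ and $t_{r+1}=e(t_r)$.

**Lemma 2.7.** *If $c=|C|\le2m+1$, there is $s\in C$ such that, for every initial state and every $r\ge1$,*

$$\Pr\big(\xi_t\in C\setminus\{s\}\text{ for all }t\le t_{2r}\big)\le(1-1/c)^r .$$

**Proof.** Let $k=\min(c,m+1)$, so that $2k>c$. For $i,j\in C$, let $a_{ij}$ be the probability that the chain started at $i$ visits $j$ or leaves $C$ by time $t_1$. Then $\sum_ja_{ij}\ge k$ for each $i$. Hence some $s$ satisfies $\sum_ia_{is}\ge k$.

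Let $B=\{i\in C:a_{is}\ge1/c\}$. The states outside $B$ contribute less than $1$ to the last sum, so $|B|\ge k$.

By time $t_1$ the chain has either left $C$ or visited $k$ states of $C$. In the second case it has visited $B$, because $2k>c$. Apply the strong Markov property at the first visit $t\le t_1$ to $B$. With conditional probability at least $1/c$, the chain visits $s$ or leaves $C$ by time $e(t)\le e(t_1)=t_2$. This proves the case $r=1$. The general case follows by restarting at $t_2,t_4,\dots$ ∎

## 3. Nested block relaxation methods

The method solves for one block, the *pivot*, while allowing the other blocks to respond to it. Their response is computed by the same method at a lower level, with the pivot frozen. Every block is tried as the pivot in turn, so no information about $J$ is needed.

**Method 3.1 (The nested block relaxation (NBR) method).** Fix a positive even integer $N$. For each level $\ell\ge0$ and each set $F\subseteq\{1,\dots,p\}$ of frozen blocks, define $\Phi_F^\ell:X\to X$ as follows.

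1. $\Phi^0_F$ is the identity.
2. For $s\notin F$, let $Y=(\Phi^\ell_{F\cup\{s\}})^N$ be the $N$-fold iterate. Given $x$, solve the *pivot equation*
$$v=G_s\big(Y(x[s\leftarrow v])\big),\qquad v\in X_s, \tag{3.1}$$
and put $H^\ell_{F,s}(x)=Y(x[s\leftarrow v])$.
3. If $s_1<\dots<s_r$ are the blocks outside $F$, put
$$\Phi_F^{\ell+1}=\big(H^\ell_{F,s_1}\circ\dots\circ H^\ell_{F,s_r}\big)^p .$$

The iteration is $z^{(k+1)}=\Phi^d_\emptyset(z^{(k)})$, where $d=\lceil\log_2(p+1)\rceil$.

**Remark 3.1.** By induction, $\Phi_F^\ell$ does not change the blocks in $F$. The map $\Phi^1_\emptyset$ consists of $p$ block Gauss–Seidel sweeps. The higher levels take the place of the relaxation parameters in [24].

Now let $X=[0,1]^n$. Since $Y$ does not change block $s$, equation (3.1) is the box problem on $[0,1]^{n_s}$ for

$$\Psi(v)=\big(A\,Y(x[s\leftarrow v])+q\big)_s. \tag{3.2}$$

We solve it one coordinate at a time. In the following procedure, $t$ holds the values of the last $n_s-k$ coordinates, $\varepsilon$ is a tolerance, and $\theta>1$ is a parameter.

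**Method 3.2 (Nested bisection).** $\mathcal B_0(t,\varepsilon)$ returns $t$. For $k\ge1$, $\mathcal B_k(t,\varepsilon)$ sets $\varepsilon'=\varepsilon/\theta$ and starts with the interval $[0,1]$.

1. While the interval is longer than $\varepsilon'$, take its midpoint $r$ and evaluate the coordinate $\Psi_k$ at $\mathcal B_{k-1}((r,t),\varepsilon')$. Keep the right half if the value is negative, and the left half otherwise.
2. Let $r=1$ if the final interval contains $1$. Otherwise let $r$ be its left endpoint. Return $\mathcal B_{k-1}((r,t),\varepsilon')$.

**Remark 3.2.** Nested bisection is a known tool for contractions [9, 21]. Applied to all $n$ variables, it needs nesting depth $n$; here the depth is at most $bd$. Recursion of logarithmic depth also appears in algorithms for games of bounded treewidth [3] and in Schur complement solvers for linear systems [14]. Those algorithms construct a decomposition of a known graph, whereas Method 3.1 constructs none.

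## 4. Convergence analysis

We first recall two results for comparison. Neither is used in our proofs.

**Theorem 4.1** ([1]). *Let $A=D-B$ be an $H_+$-matrix with diagonal $D$. For triangular multisplittings $A=D-L_k-U_k$ with $|B|=|L_k|+|U_k|$ and a diagonal parameter matrix $\Omega\ge D$, the modulus-based synchronous multisplitting AOR method converges whenever $0<\beta\le\alpha<1/\rho(D^{-1}|B|)$.*

**Theorem 4.2** ([8, 25, 26]). *Fix $r\in[1,\infty]$. An approximate fixed point of an efficiently evaluable $\ell_r$-contraction of the unit cube can be computed in time polynomial in the dimension and in the encoding lengths of the accuracy and the contraction factor.*

Our first theorem holds for every vector-norm contraction, in any norms.

**Theorem 4.3.** *Let $X=X_1\times\dots\times X_p$, where each $X_i\subseteq R^{n_i}$ is nonempty and closed. Let $G:X\to X$ satisfy (2.2) with a matrix $J\ge0$ whose row sums are at most $1-\delta$, where $0<\delta\le1$. Let $z_*$ be the fixed point of $G$. Then all maps in Method 3.1 are well defined and nonexpansive in $\|\cdot\|_*$, and*

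$$\|\Phi^d_\emptyset(x)-z_*\|_*\le\Big(\frac{4pN}{\delta}\Big)^{d}e^{-N/(2p)}\,\|x-z_*\|_* . \tag{4.1}$$

*In particular, some $N=O(pd\log(2p/\delta))$ gives the contraction factor $1/2$.*

**Proof.** Let $(\xi_t)$ be the Markov chain that moves from $i$ to $j$ with probability $J_{ij}$, and to the absorbing state $\dagger$ with the remaining probability, which is at least $\delta$. We attach a stopping rule to each map and show that the rule attached to $\Phi_\emptyset^d$ almost always runs until absorption.

*Step 1: The stopping rules.* Define the following rules by induction on $\ell$.

- The rule $\tau^0_F$ stops at once.
- For $s\notin F$, the rule $\sigma=\sigma^\ell_{F,s}$ applies $\tau^\ell_{F\cup\{s\}}$ $N$ times in succession.
- The rule $\chi^\ell_{F,s}$ first applies $\sigma$. Then, as long as the current state is $s$, it makes one step of the chain and applies $\sigma$ again.
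- A *sweep* applies $\chi^\ell_{F,s_1},\dots,\chi^\ell_{F,s_r}$ in this order. The rule $\tau_F^{\ell+1}$ performs $p$ sweeps.

By induction, $\tau_F^\ell$ and $\chi^\ell_{F,s}$ never make a step from a state in $F\cup\{\dagger\}$, and $\sigma$ never makes a step from a state in $F\cup\{s,\dagger\}$. All rules therefore stop almost surely. We call the piece of path traversed by a rule a *run*.

*Step 2: The rules bound the errors.* For $x,x'\in X$, put $\Delta(j)=\|x_j-x'_j\|_{(j)}$ and $\Delta(\dagger)=0$. Say that a rule $\tau$ *governs* a map $\Phi$ if

$$\|\Phi(x)_i-\Phi(x')_i\|_{(i)}\le\mathbb E_i\,\Delta(\xi_\tau)\qquad\text{for all }i,x,x'.$$

A governed map is nonexpansive. If $\tau$ governs $\Phi$ and $\tau'$ governs $\Phi'$, then "$\tau$ followed by $\tau'$" governs $\Phi\circ\Phi'$, by the strong Markov property.

We claim that $\tau^\ell_F$ governs $\Phi^\ell_F$. This is clear for $\ell=0$. Assume it at level $\ell$, so that $\sigma$ governs $Y$. The right side of (3.1) is then a $(1-\delta)$-contraction in $v$. Hence $H=H^\ell_{F,s}$ is well defined.

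Let $v,v'$ be the solutions of (3.1) for $x,x'$. Put $D=\|v-v'\|_{(s)}$ and $Q_{ik}=\Pr_i(\xi_\sigma=k)$. Then

$$\|H(x)_i-H(x')_i\|_{(i)}\le Q_{is}D+\sum_{k\ne s}Q_{ik}\Delta(k), \tag{4.2}$$

$$D\le\sum_jJ_{sj}\Big(Q_{js}D+\sum_{k\ne s}Q_{jk}\Delta(k)\Big). \tag{4.3}$$

The numbers $U_i=\mathbb E_i\,\Delta(\xi_\chi)$, where $\chi=\chi^\ell_{F,s}$, satisfy

$$U_i=Q_{is}U_s+\sum_{k\ne s}Q_{ik}\Delta(k),\qquad U_s=\sum_jJ_{sj}U_j .$$

So $U_s$ satisfies (4.3) with equality. The coefficient $\sum_jJ_{sj}Q_{js}$ is less than one, and therefore $D\le U_s$. By (4.2), $\chi$ governs $H$. The claim at level $\ell+1$ follows by composition.

All the maps fix $z_*$. Indeed, if $Y(z_*)=z_*$, then $v=(z_*)_s$ solves (3.1) for $x=z_*$.

*Step 3: Each level doubles the number of states visited.* Call a run of $\tau^\ell_F$ *complete* if it ends in $F\cup\{\dagger\}$ or visits at least $2^\ell$ different states. Let $\epsilon_\ell$ be the largest probability of an incomplete run, over all $F$ and all initial states. Then $\epsilon_0=0$. We prove that

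$$\epsilon_{\ell+1}\le\frac{2p}{\delta}\,\beta,\qquad\text{where }\beta=N\epsilon_\ell+e^{-N/(2p)}. \tag{4.4}$$

Put $m=2^\ell-1$. Let $C\subseteq\{1,\dots,p\}\setminus F$ be nonempty with $|C|\le2m+1$, and let $s\in C$ be given by Lemma 2.7.

First consider a run of $\sigma=\sigma^\ell_{F,s}$. Let $0=u_0\le\dots\le u_N$ be the times that separate its $N$ constituent runs. Suppose that all of these are complete and that the whole run stays in $C\setminus\{s\}$. Then each constituent run visits at least $m+1$ states, so $u_{r+1}\ge e(u_r)$. Since $e$ is nondecreasing, induction gives $u_r\ge t_r$. The chain thus stays in $C\setminus\{s\}$ until time $t_N$. By Lemma 2.7 and a union bound, from any initial state,

$$\Pr\big(\text{the run of }\sigma\text{ stays in }C\setminus\{s\}\big)\le N\epsilon_\ell+(1-1/|C|)^{N/2}\le\beta. \tag{4.5}$$

Next consider a run of $\chi^\ell_{F,s}$. Each step from $s$ leads to $\dagger$ with probability at least $\delta$. So the expected number of $\sigma$-runs within it is at most $1+1/\delta\le2/\delta$. The last of these does not end at $s$, and hence does not visit $s$. If the run of $\chi^\ell_{F,s}$ stays in $C$, this last $\sigma$-run stays in $C\setminus\{s\}$. Summing (4.5) over the $\sigma$-runs shows that this has probability at most $2\beta/\delta$. Every sweep contains $\chi^\ell_{F,s}$, so a sweep stays in $C$ with probability at most $2\beta/\delta$.

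Finally consider a run of $\tau_F^{\ell+1}$. At the start of each sweep, let $C$ be the set of states visited so far. If the run is not yet complete, then $C$ avoids $F\cup\{\dagger\}$ and $|C|\le2^{\ell+1}-1=2m+1$. Conditionally on the past, the sweep therefore visits a new state with probability at least $1-2\beta/\delta$. An incomplete run cannot gain a new state in each of its $p$ sweeps, since it would then visit $p+1$ states other than $\dagger$. This proves (4.4).

*Step 4: Conclusion.* From (4.4) we obtain $\epsilon_d\le(4pN/\delta)^de^{-N/(2p)}$. Since $2^d\ge p+1$, a complete run of $\tau^d_\emptyset$ ends at $\dagger$. Step 2 with $x'=z_*$ now gives (4.1). ∎

We next analyse Method 3.2. This is where the complementarity structure allows us to dispense with knowledge of the norms.

**Lemma 4.4.** *Let $X=[0,1]^n$, and suppose that the diagonal blocks of $A$ are P-matrices. Assume that:*

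- *the matrix $J$ of (2.1) has row sums at most $1-\delta$;*
- *$\|v\|_\infty\le\|v\|_{(i)}\le K\|v\|_\infty$ for all $i$ and $v$;*
- *$\Gamma\ge1$ bounds $\|A\|_\infty$ and all $\|A_{ii}^{[\alpha]}\|_\infty$.*

*Put $\kappa=2K\Gamma^2/\delta$ and $\theta=4\kappa^3$, and let $0<\varepsilon\le1$. If every evaluation of $\Psi$ has error at most $\kappa\varepsilon\theta^{-b}$ in the maximum norm, then $\mathcal B_{n_s}$, called with tolerance $\varepsilon$, returns a point within $\varepsilon$ of the solution of (3.1) in the maximum norm.*

**Proof.** By Theorem 4.3, $Y$ is nonexpansive in $\|\cdot\|_*$. Hence $\Psi$ is Lipschitz in the maximum norm with constant $\Gamma K\le\kappa$.

For $0\le k\le n_s$, consider the box problem for $\Psi+f$ on $[0,1]^k\times\{t\}$, where $f$ is a constant vector. We first show that it has a unique solution $v_k(t,f)$, and that

$$\|v_k(t,f)-v_k(t',f')\|_\infty\le\kappa\big(\|t-t'\|_\infty+\|f-f'\|_\infty\big). \tag{4.6}$$

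Write $\Psi(v)=A_{ss}v+c(v)$ and $v=y+\hat t$, where $\hat t=(0,t)$ and $y\in[0,1]^k\times\{0\}$. Let $S$ be the solution map of Lemma 2.3 for $A_{ss}$ on this last box. The problem becomes

$$y=S\big(c(y+\hat t)+A_{ss}\hat t+f\big).$$

By (2.1) and the nonexpansiveness of $Y$, every convex combination $\bar M$ of the matrices $A_{ss}^{[\alpha]}$ satisfies

$$\|\bar M(c(v)-c(v'))\|_{(s)}\le(1-\delta)\|v-v'\|_{(s)} .$$

So the equation for $y$ is a contraction and has a unique solution. Comparing two solutions $v,v'$ gives

$$\|v-v'\|_{(s)}\le(1-\delta)\|v-v'\|_{(s)}+(K+K\Gamma^2)\|t-t'\|_\infty+K\Gamma\|f-f'\|_\infty ,$$

which proves (4.6).

We now show by induction on $k$ that each call $\mathcal B_k(t,\tilde\varepsilon)$ returns a point within $\tilde\varepsilon$ of $v_k(t,0)$. This is clear for $k=0$. For $k\ge1$, put $\varepsilon'=\tilde\varepsilon/\theta$, and note that $\varepsilon\theta^{-b}\le\varepsilon'<1$. By (4.6), the function

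$$\phi(r)=\Psi_k\big(v_{k-1}((r,t),0)\big)$$

is $\kappa^2$-Lipschitz. By the induction hypothesis, the bisection evaluates it with error at most $2\kappa\varepsilon'$.

Let $[r_0,r_1]$ be the final interval. Either $r_0=0$ or $\phi(r_0)\le2\kappa\varepsilon'$. Either $r_1=1$ or $\phi(r_1)\ge-2\kappa\varepsilon'$. At least one halving has occurred, so the selected point $r$ satisfies

$$\phi(r)\ge-3\kappa^2\varepsilon'\ \text{ if }r<1,\qquad\phi(r)\le3\kappa^2\varepsilon'\ \text{ if }r>0 .$$

Consequently $v_{k-1}((r,t),0)=v_k(t,f)$ for some $f$ supported on coordinate $k$ with $\|f\|_\infty\le3\kappa^2\varepsilon'$. By (4.6), the returned point is within $3\kappa^3\varepsilon'+\varepsilon'\le\tilde\varepsilon$ of $v_k(t,0)$. ∎

We can now prove the main result.

**Theorem 4.5.** *There is a deterministic algorithm with the following properties. Its input consists of rational $A$ and $q$, of total encoding length $L$, and a partition into $p$ blocks of size at most $b$. It uses*

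$$L^{O(b\log(p+1))}$$

*bit operations and polynomial space, where the implied constant is absolute. If $A$ is a block $H_+$-matrix for this partition, with respect to any norms, the algorithm returns the exact solution of LCP$(q,A)$. On any other input it returns either a solution or the correct statement that $A$ is not such a matrix.*

**Proof.** All parameters below are computed from $L,n,p,b$ alone, and the algorithm checks its final answer against (1.1). The bounds on time and space do not depend on the hypothesis on $A$. It therefore suffices to prove correctness when $A$ is a block $H_+$-matrix. Note that $p,b\le n\le L$.

*Step 1: Reduction to the unit cube.* By Lemma 2.4, $A$ is a P-matrix. Let $z_*$ be the solution of (1.1). By Cramer's rule and the standard size bounds [20, Chapter 3], there is a power of two $\Gamma=2^{O(L)}$, depending only on $L$, that bounds all of the following:

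- $\|A\|_\infty$ and all $\|A^{[\alpha]}\|_\infty$;
- the nonzero entries of $z_*$ and their reciprocals.

Then $\zeta=z_*/\Gamma$ solves the box problem on $X=[0,1]^n$ for $Az+q/\Gamma$. Its nonzero entries are at least $\Gamma^{-2}$.

*Step 2: Creating a gap and bounding the distortion.* Put $\delta=\Gamma^{-4}/16$. Let $\hat A$ be obtained from $A$ by multiplying the off-diagonal blocks by $1-2\delta$. By Lemma 2.4, there are norms in which the matrix (2.1) of $\hat A$ has row sums at most $1-2\delta$.

Apply Lemma 2.6 to $\hat A$ with $\gamma=n\Gamma^2$ and $\eta=\delta/p$. This gives norms in which the row sums are at most $1-\delta$ and

$$\|v\|_\infty\le\|v\|_{(i)}\le K\|v\|_\infty ,$$

where $K=2^{O(nL)}$ is a power of two that we can compute. These norms are used only in the analysis.

Let $\hat z$ solve the box problem on $X$ for $\hat Az+q/\Gamma$. It also solves the box problem with matrix $A$ and constant vector $q/\Gamma+(\hat A-A)\hat z$. Lemma 2.3 gives

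$$\|\hat z-\zeta\|_\infty\le2\delta\Gamma^2=\Gamma^{-2}/8. \tag{4.7}$$

*Step 3: The exact nested map.* Apply Method 3.1 to $\hat A$ and $q/\Gamma$. Choose a power of two $N=O(pnL)$ for which the factor in (4.1) is at most $\Gamma^{-2}/(8K)$. Since $\|\hat z\|_*\le K$, Theorem 4.3 gives

$$\|\Phi^d_\emptyset(0)-\hat z\|_\infty\le\Gamma^{-2}/8. \tag{4.8}$$

*Step 4: Finite precision.* Take $\kappa$ and $\theta$ from Lemma 4.4. Let $\Theta$ be the least power of two with $\Theta\ge2p^2K\theta^bN$, and put

$$e_\ell=\Theta^{\ell-d}\,\Gamma^{-2}/8\qquad(0\le\ell\le d).$$

In the computation of $H^\ell_{F,s}$, we solve (3.1) by Method 3.2 with tolerance $\varepsilon=\theta^bNe_\ell$, using the computed version of $Y$ in (3.2). All computed points remain in $X$.

We claim that $\Phi_F^\ell$ is computed with error at most $e_\ell$ in $\|\cdot\|_*$. The case $\ell=0$ is trivial. Assume the claim at level $\ell$. The exact maps are nonexpansive, so errors add under composition. Thus $Y$ is computed with error at most $Ne_\ell$, and $\Psi$ with error at most

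$$\Gamma Ne_\ell\le\kappa\varepsilon\theta^{-b}.$$

By Lemma 4.4, the error in $H^\ell_{F,s}$ is at most $K\varepsilon+Ne_\ell\le2K\theta^bNe_\ell$. The map $\Phi^{\ell+1}_F$ is a composition of at most $p^2$ such maps, so its error is at most $\Theta e_\ell=e_{\ell+1}$. This proves the claim.

*Step 5: Recovering the solution.* Let $\tilde z$ be the computed value of $\Phi^d_\emptyset(0)$. By (4.7), (4.8) and Step 4,

$$\|\tilde z-\zeta\|_\infty\le\tfrac38\,\Gamma^{-2}.$$

Hence $\alpha=\{a:\tilde z_a>\Gamma^{-2}/2\}$ is the support of $z_*$, and $z_*=-A^{[\alpha]}q$. The algorithm computes this vector and tests (1.1). If $A_{\alpha\alpha}$ is singular or the test fails, it reports that $A$ is not a block $H_+$-matrix.

*Step 6: The cost.* Put $\Lambda=\log_2(1/e_0)=O(dbnL)$. Every bisection has at most $\Lambda$ halvings. Every coordinate of an iterate is a dyadic number with $O(\Lambda)$ bits.

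If a call of $\mathcal B_k$ makes at most $c_k$ evaluations of $\Psi$, we may take $c_0=0$ and $c_k=(\Lambda+1)c_{k-1}+\Lambda$. So $c_k+1=(\Lambda+1)^k$, and each $H^\ell_{F,s}$ evaluates $Y$ at most $(\Lambda+1)^b$ times. A call at level $\ell+1$ therefore makes at most

$$p^2N(\Lambda+1)^b=L^{O(b)}$$

calls at level $\ell$, with polynomial additional work for each. There are $d=O(\log(p+1))$ levels, which gives the time bound. The recursion has depth $O(bd)$, and each call stores polynomially many bits. ∎

**Remark 4.1.** Some restriction on $b$ is needed unless the general P-matrix problem is also solved, because every P-matrix is a block $H_+$-matrix with $p=1$.

Bounded $b$ does not bound the handicap, even after diagonal scaling. For $t>2$, the P-matrix

$$\begin{pmatrix}1&t&0\\0&1&t\\t&0&1\end{pmatrix}$$

is an admissible diagonal block. Scale it by positive diagonal matrices, and then normalize its diagonal to one by a diagonal congruence, which preserves the handicap. The three nonzero off-diagonal entries still have product $t^3$, so one of them is some $t'\ge t$. The test vector $(-t'/2,1)$ on the corresponding two coordinates shows that the handicap is at least $(t^2-4)/16$. The bounds of [6, 13, 16] can thus be exponential in $L$ already for $b=3$.

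**Remark 4.2.** Table 1 compares the results. When all blocks carry the same known $\ell_r$-norm, Theorem 4.2 gives a better bound than ours. The gain in Theorem 4.5 is that it covers all norms without being told which ones apply. The method is a complexity result, and we make no claim about its practical speed. Whether the time can be made polynomial for fixed $b$ and arbitrary norms remains open.

**Table 1.** Methods and bounds for LCP$(q,A)$.

| Method | Assumption | Bound | Ref. |
|---|---|---|---|
| Parametric pivoting | $H_+$-matrix ($b=1$) | Polynomial | [18] |
| Block Jacobi | Block $H_+$-matrix, any norms | Asymptotic factor at most $\rho(J)$ | Lemma 2.4 |
| Interior point | P-matrix | Polynomial in $L$ and the optimized handicap | [6, 16] |
| Unique sink search | P-matrix | $O(1.61^n)$ linear solves | [23] |
| Contraction algorithms | Block $H_+$-matrix in one known, fixed $\ell_r$-norm | Polynomial for fixed $b$ | [5, 8, 11, 25, 26] |
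| NBR | Block $H_+$-matrix, arbitrary unknown norms | $L^{O(b\log(p+1))}$ | Theorem 4.5 |
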